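# The minimal sparsity for stable spatially asymmetric retrieval of one pattern in a strongly diluted Hebb ring

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how sparse the code of a binary Hebb network on a ring must be if one pattern is to be retrieved in a stable, spatially non-uniform state. The connection probability is proportional to a non-increasing, positive-definite Lipschitz function $K$ of the distance. Stability means local minimality of the limiting free energy at fixed activity. Suppose that the mean degree diverges and that the number of stored patterns is at least three but $o(N)$. Under strong dilution this allows any finite load per connection. We prove that the sparsity must then satisfy $a\ge \min K/\max K$, at every temperature and every level of activity. In particular, if $K>0$, an unbiased code has no such stable state. The bound is optimal: above it, a bump covering half of the ring is stable at zero load and temperature. With a quadratic activity control, this bump keeps an extensive energy barrier at small positive load.

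**Keywords:** Hebb networks, localized retrieval, sparse coding, Gaussian interpolation

## 1 Introduction

Koroutchev and Korutcheva [1] asked for the minimal conditions under which a binary Hebb network has spatially asymmetric retrieval states (SAS), in which the overlap with the retrieved pattern depends on position. From replica equations and simulations they concluded that a constraint on the activity suffices and that the code need not be sparse. They reached the same conclusion in [2].

Roudi and Treves [3,4] studied such bumps for several types of neurons, and found the connectivity width below which uniform retrieval becomes unstable. The equations in these works follow one condensed pattern. Mixtures of patterns have been studied in networks without geometry [5,6], and typical equilibrium profiles of the unconstrained Kac–Hopfield chain were described in [7]. We know of no earlier criterion for the stability of a bump against the *other* stored patterns.

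These patterns matter for the following reason. An activity constraint prevents a bump from growing or shrinking as a whole. It does not prevent the bump from growing on the neurons that are active in a second pattern while it shrinks on those active in a third. This deformation creates two new overlaps, and it can lower the energy unless the code is sparse enough.

We consider $N$ neurons $S_i=\pm1$ at the points $x_i=i/N$ of the ring $\mathbb T=\mathbb R/\mathbb Z$, and put $n_i=(1+S_i)/2$. The $p$ patterns have independent entries $\eta_i^\mu\in\{0,1\}$ with
$$\Pr(\eta_i^\mu=1)=s=\frac{1-a}{2},\qquad 0\le a<1 .$$
Thus $a$ is the sparsity parameter of [1], and the rarer value is called active. We write
$$w=\sqrt{s(1-s)},\qquad \xi=\frac{\eta-s}{w}\in\{b,-1/b\},\qquad b^2=\frac{1+a}{1-a}.$$

Our goal is the smallest $a$ that permits a stable one-pattern SAS. Section 2 constructs the free energy for $p=o(N)$ and diverging degree, without assuming replica symmetry, and proves the lower bound. Section 3 constructs bumps that match it. Section 4 compares the results with [1].

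## 2 Analytical analysis

### 2.1 Connectivity matrix

The entries $c_{ij}=c_{ji}\in\{0,1\}$, $i<j$, are independent of one another and of the patterns, with
$$\Pr(c_{ij}=1)=cK_{ij},\qquad K_{ij}=K(x_i-x_j).$$
The connectivity $c\le 1/K(0)$ may depend on $N$.

Throughout, $K\ge0$ is even, $\Lambda$-Lipschitz and non-increasing on $[0,1/2]$, with $\int K=1$. Its Fourier coefficients satisfy $\hat K(l)\ge0$, which corresponds to the positive eigenvalues assumed in [1]. A periodized Gaussian plus a non-negative constant is an example. For functions or signed measures, the form
$$(f,g)_K=\iint K(x-y)\,f(dx)\,g(dy),\qquad \|f\|_K^2=(f,f)_K$$
is positive semidefinite and invariant under rotations.

### 2.2 Hamiltonian

With $W_{ij}=\sum_\mu\xi_i^\mu\xi_j^\mu$ and $\rho_S=N^{-1}\sum_i n_i$, let
$$H(S)=-\frac1{4cN}\sum_{i<j}c_{ij}W_{ij}S_iS_j+NV(\rho_S).$$
The activity control $V$ is any continuous function. A linear $V$ gives the model of [1], up to the unit of energy. In this section we assume
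$$p\ge3,\qquad cN\to\infty,\qquad p/N\to0,\qquad p/(cN)\to\alpha\in[0,\infty). \tag{1}$$
For $\alpha>0$ this forces strong dilution, $c\to0$. For $\alpha=0$ the connectivity may stay fixed.

A *$k$-pattern profile* is a measurable function $n:\mathbb T\times\{0,1\}^k\to[0,1]$. It gives the fraction of active neurons at $x$ among those whose first $k$ pattern entries equal $\eta$. Let $\pi$ be the law of $\eta$ and $\langle\cdot\rangle$ the corresponding average. Define
$$\rho(n)=\int\langle n\rangle\,dx,\qquad m^\mu(x)=\langle\xi^\mu n(x,\eta)\rangle,\qquad E(n)=-\frac12\sum_{\mu\le k}\|m^\mu\|_K^2 ,$$
and $\|n\|_1=\int\langle|n|\rangle dx$.

We identify $n$ with the measure $n\,dx\,\pi$, and a configuration with the measure $\nu_S=N^{-1}\sum_i n_i\delta_{(x_i,\eta_i^1,\dots,\eta_i^k)}$. Let $\|\cdot\|_*$ be the bounded-Lipschitz norm, which metrizes weak convergence. Put
$$m_S^\mu=\frac1{2N}\sum_i\xi_i^\mu S_i\delta_{x_i},\qquad Q(S)=\sum_{\mu>k}\|m_S^\mu\|_K^2 .$$
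The configurations that follow $n$ and have no further condensed pattern form the set
$$\Omega=\{S:\ \|\nu_S-n\|_*\le\varepsilon,\ Q(S)\le\varepsilon\}.$$
Their free energy is
$$F_N(n,\varepsilon)=-\frac1{\beta N}\ln\sum_{S\in\Omega}e^{-\beta H(S)}.$$

### 2.3 Free energy

The crosstalk will be replaced by a spin glass of Sherrington–Kirkpatrick type, as in the replica theory of diluted networks [8]. We first study this spin glass for $\beta<\infty$.

A *list* $\mathcal L$ is a finite sequence of labelled sites $(x_i,\eta_i)\in\mathbb T\times\{0,1\}^k$. It is *$\varepsilon$-regular* if its empirical measure is within $\varepsilon$ of $dx\,\pi$. As $\varepsilon\to0$, the length of such a list tends to infinity.

Two $\varepsilon$-regular lists of equal length can be matched so that all but a fraction $\gamma$ of the sites keep their label and move by at most $\gamma$, where $\gamma\to0$ with $\varepsilon$. To do this, cut the ring into short arcs and match equal labels within each arc.

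For a list of length $N$, and independent standard Gaussians $z_{ij}$, set
$$X(S)=\sum_{i,j}\sqrt{\frac{\alpha K_{ij}}{32N}}\;z_{ij}S_iS_j .$$
Its covariance is
$$\mathbb E X(S)X(S')=\frac{\alpha N}{32}\|q\|_K^2,\qquad q=\frac1N\sum_iS_iS_i'\delta_{x_i}. \tag{2}$$
Define
$$\Phi(\mathcal L,n,\varepsilon)=\frac1{\beta N}\mathbb E\ln\sum_{\|\nu_S-n\|_*\le\varepsilon}e^{\beta X(S)},\qquad G(n)=\lim_{\varepsilon\downarrow0}\ \sup_{\mathcal L\ \varepsilon\text{-regular}}\Phi(\mathcal L,n,\varepsilon).$$
The limit exists by monotonicity. Sampling sites and spins independently gives regular lists for which the sum is non-empty. Together with Jensen's inequality, this yields
$$0\le G(n)\le \beta^{-1}\ln2+\beta\alpha K(0)/64. \tag{3}$$

We use the following form of Gaussian interpolation. Let $X,Y$ be centred Gaussian fields on a finite set, and let $\Gamma$ be the covariance of $Y$ minus that of $X$. Then
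$$\mathbb E\ln\sum e^{\beta X}-\mathbb E\ln\sum e^{\beta Y}\ge\frac{\beta^2}{2}\Big(\min_{S,S'}\Gamma(S,S')-\max_S\Gamma(S,S)\Big). \tag{4}$$
Indeed, take $X,Y$ independent. The derivative along $\sqrt u X+\sqrt{1-u}\,Y$ is $\beta^2/2$ times an average of $\Gamma(S,S')-\Gamma(S,S)$.

We can now introduce the deformation. Let $n$ be a one-pattern profile and $t>0$. Let $\sigma(x,\eta^1)=\pm1$ be a step function of $x$ with finitely many jumps. Set
$$\tilde n(x,\eta)=n\big(x+t\,\sigma(x,\eta^1)(\eta^2-\eta^3),\ \eta^1\big). \tag{5}$$
The next lemma shows that entropy and crosstalk together never oppose this deformation. Its proof adapts the superadditivity argument of Guerra and Toninelli [9], which was extended to several species in [10].

**Lemma 1.** *Let $\tilde n$ be given by (5), or let $\tilde n=n$ be any profile. For each $\varepsilon>0$, every sufficiently regular list satisfies $\Phi(\mathcal L,\tilde n,\varepsilon)\ge G(n)-\varepsilon$. In particular $G(\tilde n)\ge G(n)$.*

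*Proof.* Choose a $\delta$-regular list $\mathcal L_0$, of length $N_0$, with $\Phi(\mathcal L_0,n,\delta)\ge G(n)-\delta$. Build a list $\mathcal L'$ of length $N$ from $\lfloor N/N_0\rfloor$ copies of $\mathcal L_0$ and one remainder group of arbitrary sites. Below, $o(1)$ refers to $N\to\infty$ followed by $\delta\to0$.

In case (5), modify the list in three steps:

1. Give all sites of each copy a common pair $(\eta^2,\eta^3)$, with frequencies tending to the probabilities of these pairs.
2. Rotate each copy by $-t(\eta^2-\eta^3)$.
3. Exchange $\eta^2$ and $\eta^3$ at every site where $\sigma=-1$.

Let $\Omega'$ consist of the configurations that are silent on the remainder and whose restriction to each copy is counted in $\Phi(\mathcal L_0,n,\delta)$.

After step 2 the list is $o(1)$-regular, and $\nu_S$ is within $o(1)$ of $n(x+t(\eta^2-\eta^3),\eta^1)$, uniformly on $\Omega'$. The map in step 3 preserves $dx\,\pi$ and is continuous off a finite set. Hence $\mathcal L'$ is $o(1)$-regular, and $\|\nu_S-\tilde n\|_*=o(1)$ uniformly on $\Omega'$. When $\tilde n=n$, these two facts hold without the modifications.

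Let $Y$ be the sum of independent fields (2), one for each group. If group $r$ has length $N_r$ and overlap measure $q_r$, then $Nq=\sum_r N_rq_r$. Therefore
$$\Gamma(S,S')=\frac\alpha{32}\sum_rN_r\|q_r-q\|_K^2\ge0 .$$
For $S=S'$, both $q$ and the $q_r$ of each copy are within $o(1)$ of Lebesgue measure, so $\Gamma(S,S)=o(1)N$. Labels and rotations do not affect the field of a copy. Applying (4) on the product set $\Omega'$ gives
$$\Phi(\mathcal L',\tilde n,\varepsilon/2)\ge G(n)-o(1).$$

Finally, match $\mathcal L'$ to any sufficiently regular list of length $N$. This changes $\nu_S$ by $O(\gamma)$ and every covariance by $O(\gamma N)$. A second use of (4) completes the proof. ∎

**Lemma 2.** *Assume (1), and let $n$ be a $k$-pattern profile with $k\le p$. Put*
$$F(n)=E(n)+V(\rho(n))-G(n).$$
*For every $\gamma>0$ and all sufficiently small $\varepsilon>0$, we have $\Pr(|F_N(n,\varepsilon)-F(n)|>\gamma)\to0$.*

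*Proof.* Separating $c_{ij}$ from its mean gives
$$\frac{H(S)}N=-\frac12\sum_{\mu\le p}\|m_S^\mu\|_K^2+V(\rho_S)-\frac1N\sum_{i<j}J_{ij}S_iS_j+O(p/N), \tag{6}$$
where $J_{ij}=(c_{ij}-cK_{ij})W_{ij}/(4cN)$. For $\mu\le k$, the measure $N^{-1}\sum_i\xi_i^\mu\delta_{x_i}$ tends weakly to zero. So on $\Omega$ the first two terms of (6) tend uniformly to $E(n)+V(\rho(n))$, as $N\to\infty$ and then $\varepsilon\to0$.

It remains to treat $\ln\sum_\Omega\exp(\beta\sum J_{ij}S_iS_j)$. Condition on the patterns, which fixes $\Omega$. The $J_{ij}$ are then independent and centred, with variances
$$v_{ij}=K_{ij}(1-cK_{ij})W_{ij}^2/(16cN^2).$$

Replace them one at a time by Gaussians of the same variance, as in [11]. The third derivatives of the log-partition function are bounded, so its conditional mean changes by $O(\sum\mathbb E|J_{ij}|^3)$. Since $\mathbb E|W_{ij}|^3=O(p^{3/2})$, the average of this error over patterns is $O(N/\sqrt{cN})=o(N)$.

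The covariance of the resulting field differs from (2) by $o(N)$, uniformly in $S,S'$ and in probability. For $\alpha=0$, this follows from $\mathbb E\sum v_{ij}=O(p/c)=o(N)$.

For $\alpha>0$ we have $c\to0$ and $p\to\infty$. It then suffices to show that the matrix
$$A_{ij}=K_{ij}(W_{ij}^2/p-1)\quad(i\ne j),\qquad A_{ii}=0,$$
has operator norm $o(N)$. Along a cycle of four distinct indices, the four variables $W_{ij}/\sqrt p$ tend to independent standard Gaussians, and all their moments are bounded. The other cycles number $O(N^3)$. Hence $\mathbb E\operatorname{Tr}A^4=o(N^4)$, as required. By (4), used in both directions, we may replace the field by $X$.

By the Efron–Stein inequality [12], the log-partition functions involved have conditional variance $O(N)$ in probability. They may therefore be exchanged for their conditional means.

The field $X$ and the condition $\|\nu_S-n\|_*\le\varepsilon$ are independent of the patterns $\mu>k$. Averaging over those patterns gives
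$$\mathbb EQ(S)=(p-k)K(0)/(4N)\to0$$
for every $S$. Thus the restriction $Q\le\varepsilon$ has Gibbs probability tending to one in the Gaussian model, and it can be dropped.

We are left with $\Phi(\mathcal L,n,\varepsilon)$ for the list of the network, which is $o(1)$-regular in probability. Lemma 1 bounds it from below, and also ensures that the sets above are non-empty with probability tending to one. The definition of $G$ bounds it from above. ∎

At zero temperature put $F_N=\min_\Omega H/N$. This differs from its value at $\beta$ by at most $\beta^{-1}\ln2$. Hence $F$ and $G$ have limits as $\beta\to\infty$, and both Lemma 2 and the inequality $G(\tilde n)\ge G(n)$ remain true for these limits.

### 2.4 Lower bound on the sparsity

Call a one-pattern profile $n$ *stable* if, for each $k$, all $k$-pattern profiles $n'$ that have the same activity and are sufficiently close to $n$ in $\|\cdot\|_1$ satisfy $F(n')\ge F(n)$. Every local minimum of $F$ has this property, whatever $V$ is. Only $k=3$ is used below.

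**Theorem 1.** *Assume (1), with any $\alpha\ge0$ and $0<\beta\le\infty$. If a one-pattern profile is stable and its overlap $m=m^1$ is not almost everywhere constant, then*
$$a\ \ge\ a_c:=\frac{K(1/2)}{K(0)} .$$
*If in addition $m$ is constant outside an arc of length $L\le1/2$, then $a\ge K(L)/K(0)$. If $m$ has bounded variation, and $m'_\pm$ are the positive and negative parts of its derivative, then*
$$a\ \ge\ \frac{2(m'_+,m'_-)_K}{\|m'_+\|_K^2+\|m'_-\|_K^2}. \tag{7}$$

*Proof.* The variable $g=\eta^2-\eta^3$ is symmetric and independent of $\eta^1$. It takes each of the values $\pm1$ with probability $w^2$. For fixed $(x,\eta^1)$, the variable $\sigma g$ has the same law as $g$.

The profile (5) therefore has the same activity as $n$, and $\|\tilde n-n\|_1\to0$ as $t\to0$, uniformly in $\sigma$. Since $G(\tilde n)\ge G(n)$, stability implies $E(\tilde n)\ge E(n)$. In terms of the overlaps of $\tilde n$,
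$$\|\tilde m^1\|_K^2+\|\tilde m^2\|_K^2+\|\tilde m^3\|_K^2\le\|m\|_K^2 \tag{8}$$
for all small $t$ and all $\sigma$. Write
$$m_t=m(\cdot+t),\qquad \Delta=m_t-m_{-t},\qquad r=m_t+m_{-t}-2m,\qquad \omega(t)=\|m_t-m\|_1 .$$

*The first pattern.* We have $\tilde m^1=m+w^2r$. Rotation invariance and the parallelogram law give
$$-4(m,r)_K=4\|m_t-m\|_K^2=\|\Delta\|_K^2+\|r\|_K^2 .$$
With $u=m_t-m$ we have $r=u-u_{-t}$, so
$$\|r\|_K^2=\iint[2K(x-y)-K(x-y+t)-K(x-y-t)]\,u(x)u(y)\,dx\,dy\le2\Lambda t\,\omega(t)^2 .$$
Consequently
$$\|\tilde m^1\|_K^2\ge\|m\|_K^2-\frac{w^2}2\Big(\|\Delta\|_K^2+2\Lambda t\,\omega(t)^2\Big). \tag{9}$$

*The other two patterns.* Put $d_\eta(x)=n(x+t,\eta)-n(x-t,\eta)$ for $\eta=0,1$. Then $\Delta=w(d_1-d_0)$. Since $\xi^2-\xi^3=g/w$,
$$\tilde m^2-\tilde m^3=w\,[\,s\,\sigma(\cdot,1)d_1+(1-s)\,\sigma(\cdot,0)d_0\,].$$
Let the step functions $\sigma(\cdot,\eta)$ tend in $L^1$ to the sign of $d_\eta$, taken to be $+1$ at zeros. The bracket tends in $L^1$ to
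$$s|d_1|+(1-s)|d_0|\ \ge\ s|d_1-d_0|=|\Delta|/b .$$
Since $K\ge0$, in this limit
$$\|\tilde m^2\|_K^2+\|\tilde m^3\|_K^2\ge\tfrac12\|\tilde m^2-\tilde m^3\|_K^2\ge\frac{w^2}{2b^2}\big\||\Delta|\big\|_K^2. \tag{10}$$

*Comparison.* Insert (9) and (10) into (8), and split $\Delta=\Delta_+-\Delta_-$. Using $b^2=(1+a)/(1-a)$, we obtain
$$2(\Delta_+,\Delta_-)_K\le a\big(\|\Delta_+\|_K^2+\|\Delta_-\|_K^2\big)+2\Lambda t\,\omega(t)^2. \tag{11}$$

As $\int\Delta=0$, each of $\Delta_\pm$ has mass $\omega(2t)/2$. If $m$ is constant outside an arc of length $L$, then $K(x-y)\ge K(L)-2\Lambda t$ for $x,y$ in the support of $\Delta$. With $L=1/2$, this inequality holds for every $m$. So (11) gives
$$\big(K(L)-aK(0)-2\Lambda t\big)\,\omega(2t)^2\le4\Lambda t\,\omega(t)^2 .$$

Take $t=2^{-j}$. For large $j$ we have $\omega(t)>0$, since a function with arbitrarily small periods is constant. Also $\omega(t)\to0$, so $\omega(t)\le\omega(2t)$ for infinitely many $j$. Along these $j$ we get $K(L)\le aK(0)$. This proves the first two claims.

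If $m$ has bounded variation, then $\omega(t)=O(t)$. Moreover, $\Delta/(2t)$ is a moving average of $m'$. It converges weakly to $m'$, and its total mass in absolute value converges to that of $m'$. Hence $\Delta_\pm/(2t)\to m'_\pm$ weakly. Dividing (11) by $4t^2$ gives (7). ∎

Testing stability with the absolute value of a translation mode is classical in the theory of scalar reaction–diffusion equations; compare [13]. Here the activity constraint can exclude that direction. The deformation (5) carries it over to other patterns, where the constraint does not act.

## 3 Stable bumps

We now show that the bounds $a_c$ and $K(L)/K(0)$ cannot be raised. The same proof treats bumps made of two patterns.

Fix $\kappa\in\{1,2\}$ and $0<L\le1/2$. Write $K_0=K(0)$ and $K_L=K(L)$, and put
$$\chi=\eta^1\cdots\eta^\kappa,\qquad z=s^\kappa,\qquad n_y^*(x,\eta)=\chi\,\mathbf 1_{[y,y+L]}(x),\qquad \rho^*=zL .$$
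Let $S_y^*$ be the configuration with $n_i=n_y^*(x_i,\eta_i)$, and let $d(n)=\min_y\|n-n_y^*\|_1$. We assume
$$\kappa b^2(K_0-K_L)>K_0+K_L. \tag{12}$$
For $\kappa=1$ this says $K_L/K_0<a$. For $\kappa=2$ it says $K_L/K_0<(1+3a)/(3+a)$.

**Theorem 2.** *Under (12) there are $R,R_2,\lambda,d_0>0$, depending only on $a,K,L,\kappa$, such that the following holds for $V(\rho)=R\rho+R_2(\rho-\rho^*)^2$ and $\mathcal E=E+V(\rho)$.*

*(i) Every $k$-pattern profile with $k\ge\kappa$ and $d(n)\le d_0$ satisfies*
$$\mathcal E(n)\ge\mathcal E(n_0^*)+\lambda\,d(n)^2 .$$

*(ii) For each $0<d\le d_0/2$ there is $\alpha_0>0$ with the following property, for any dilution $c$. If $\kappa\le p\le\alpha_0cN$, then with probability tending to one*
$$H(S)\ge\max_yH(S_y^*)+\lambda d^2N/8$$
*for all $S$ whose Hamming distance from the family $\{S_y^*\}$ lies in $[dN/2,dN]$.*

At $\alpha=0$ and zero temperature, (3) gives $F=\mathcal E$. So for $\kappa=1$, part (i) proves stability in the sense of Theorem 1. Part (ii) is an energy barrier in the sense of Newman [14]. The proof follows the displacement of the two edges, as in Amari [15], but lets the displacement depend on all the other patterns.

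### 3.1 Proof of (i)

Constants $C$ are independent of the number of patterns and of the width $r$ introduced below. Overlaps are regarded as vectors with the Euclidean norm. For a unit vector $v$ we have $\langle(v\cdot\xi)^4\rangle\le C$. Hölder's inequality then gives
$$|\langle\xi f\rangle|\le C\langle|f|\rangle^{3/4}\qquad\text{for }|f|\le1. \tag{13}$$

*The field of the bump.* Let $U=K*\mathbf 1_{[0,L]}$, so that $U'(x)=K(x)-K(x-L)$. The function $U$ is symmetric about $L/2$ and non-increasing in the distance from $L/2$. It satisfies $U\le2U(0)$ and $U'(0)=K_0-K_L>0$. Put
$$h(x,\eta)=zb\,U(x)\sum_{\mu\le\kappa}\xi^\mu,\qquad R=\kappa zb^2U(0).$$
If $\chi=1$, then $h-R=\kappa zb^2(U(x)-U(0))$. If $\chi=0$, then $h\le0$ for $\kappa=1$, and $h\le R-2zU(0)$ for $\kappa=2$. Thus $n_0^*=\mathbf 1_{h>R}$ almost everywhere. For $\delta=n-n_0^*$ this gives the identity
$$\mathcal E(n)-\mathcal E(n_0^*)=\int\langle|h-R|\,|\delta|\rangle dx-\tfrac12\|\langle\xi\delta\rangle\|_K^2+R_2(\rho-\rho^*)^2. \tag{14}$$

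Let $A_1,A_2$ be arcs of small radius $r<L/4$ about the edges $y_1=0$ and $y_2=L$. Call $(x,\eta)$ *near* if $\chi=1$ and $x\in A_1\cup A_2$, and *far* otherwise. Let $f$ be the $\|\cdot\|_1$-norm of the far part of $\delta$. Define
$$\varphi(x)=\langle|\delta|\mid\chi=1\rangle,\qquad B=\sum_j\int_{A_j}|x-y_j|\,\varphi\,dx,\qquad t_j=\int_{A_j}\delta|_{\chi=1}\,dx .$$
Each $t_j$ is a function of the entries $\eta^\mu$ with $\mu>\kappa$.

*Centring.* Rotate so that $d(n)$ is attained at $y=0$. For $|y|\le r$, the continuous function
$$y\mapsto\int_{y-r}^{y+r}\langle n\mid\chi=1\rangle dx-r$$
differs from $y$ by at most $d(n)/z$. If $d_0\le zr$, it has a zero with $|y|\le d(n)/z$. Rotating this zero to the origin, we may assume
$$\langle t_1\rangle=0,\qquad \|\delta\|_1\le3d(n).$$
Counting the total activity then gives $z|\langle t_2\rangle|\le|\rho-\rho^*|+f$.

*The first term of (14).* On $A_j$ we have $|U(x)-U(0)|\ge(K_0-K_L-\Lambda r)|x-y_j|$. On the far set, $|h-R|$ is at least some $c_r>0$. So the first term is at least
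$$\kappa z^2b^2(K_0-K_L-\Lambda r)B+c_rf .$$

*The second term of (14).* On the two sides of an edge, $\delta$ has opposite signs. Since $|\delta|\le1$, a mass $\tau$ on one side has first moment at least $\tau^2/2$. Therefore
$$\langle t_1^2+t_2^2\rangle\le2B .$$
Splitting at $|x-y_j|=\sqrt B$, and using Hölder's inequality on the outer part, also gives
$$\int_{A_1\cup A_2}\varphi^{3/4}\le C\sqrt B .$$

Let $u(x)$ be the overlap vector of the near part of $\delta$, and let $u_j=\int_{A_j}u$. By (13), $\int|u|\le C\sqrt B$. The components of $u_j$ are $zb\langle t_j\rangle$ for $\mu\le\kappa$ and $z\langle\xi^\mu t_j\rangle$ for $\mu>\kappa$. Bessel's inequality yields
$$|u_j|^2\le\kappa z^2b^2\langle t_j\rangle^2+z^2\langle t_j^2\rangle .$$
Replace $K$ by $K_0$ within each arc and by $K_L$ between the two arcs. Then
$$\tfrac12\|u\|_K^2\le\tfrac12(K_0+K_L)(|u_1|^2+|u_2|^2)+CrB\le z^2(K_0+K_L)B+CrB+C(\rho-\rho^*)^2+Cf^2 .$$

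By (13), the overlap vector of the far part has $L^1$-norm at most $Cf^{3/4}$. Its own contribution and the cross term add at most
$$C\sqrt Bf^{3/4}+Cf^{3/2}\le rB+Cr^{-1}f^{3/2}.$$

*Choice of constants.* Altogether, (14) is at least
$$\Big(z^2\big[\kappa b^2(K_0-K_L)-K_0-K_L\big]-Cr\Big)B+c_rf-Cr^{-1}f^{3/2}+(R_2-C)(\rho-\rho^*)^2 .$$
By (12), we can fix $r$ so that the coefficient of $B$ is positive. Then take $R_2\ge C$ and $d_0$ small, recalling that $f\le3d_0$. The expression is now at least a positive multiple of $B+f$. Since $d(n)\le\|\delta\|_1\le C\sqrt B+f$, this proves (i). ∎

### 3.2 Proof of (ii)

Fix $\gamma>0$. We claim that for small $\alpha_0$, with probability tending to one, every configuration $S$ has a $p$-pattern profile $n$ satisfying
$$\Big|\frac{H(S)}N-\mathcal E(n)\Big|\le\gamma,\qquad \sup_y\Big|\frac{\operatorname{dist}(S,S_y^*)}N-\|n-n_y^*\|_1\Big|\le\gamma. \tag{15}$$

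First we remove the dilution term of (6), in the spirit of [16]. Chebyshev's inequality gives $\sum_{i<j}W_{ij}^2\le pN^2$ with probability tending to one. On this event $\sum v_{ij}\le C\alpha_0N$, while $|J_{ij}|\le C\alpha_0$ always. For each $S$, Bernstein's inequality gives
$$\Pr\Big(\Big|\sum J_{ij}S_iS_j\Big|>\gamma N/2\Big)\le2e^{-\gamma^2N/(C\alpha_0)} .$$
For small $\alpha_0$, the sum of these bounds over all $S$ tends to zero.

Next cut the ring into $M$ equal arcs, each with $\ell\sim N/M$ neurons. Let $Y=(1,\chi,\xi^1,\dots,\xi^p)$, so that $|Y|\le C\sqrt p$. For one arc put
$$Z=\sup_{|v|\le1}\Big[\frac1\ell\sum_i(v\cdot Y_i)_+-\langle(v\cdot Y)_+\rangle\Big].$$
Symmetrization and contraction [12] give $\mathbb EZ\le2\sqrt{\langle|Y|^2\rangle/\ell}\le C\sqrt{p/\ell}$. If $v^*$ is a maximizer, the Efron–Stein inequality gives
$$\operatorname{Var}Z\le\ell^{-2}\,\mathbb E\sum_i(v^*\cdot Y_i)_+^2\le C\ell^{-1}\sqrt p\,(\mathbb EZ+C)\to0 .$$
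Hence $Z\le\zeta:=C\sqrt{\alpha_0M}$ on all arcs, with probability tending to one. We take $\zeta\le1$.

The two terms in $Z$ are the support functions of the convex sets
$$\Big\{\ell^{-1}\sum_i u_iY_i:0\le u_i\le1\Big\}\qquad\text{and}\qquad\{\langle Y\psi\rangle:0\le\psi(\eta)\le1\}.$$
So every point of the first set is within $\zeta$ of the second. Apply this with $u_i=n_i$, and let $n(x,\cdot)$ be the resulting $\psi$ on each arc.

The first two coordinates of $Y$ control the means of $n_i$, $\chi_in_i$ and $\chi_i$ on each arc. The last of these follows by taking $u_i\equiv1$, which forces $\langle\psi\rangle\ge1-\zeta$. Since $|n_i-\chi_i|=n_i+\chi_i-2\chi_in_i$, the second error in (15) is at most $C(\zeta+1/M)+o(1)$.

The choice $u_i\equiv1$ also shows that the mean of the vectors $\xi_i$ on an arc has norm at most $\zeta+\sqrt\zeta$. For arbitrary complex weights, the inclusion above gives $|\ell^{-1}\sum u_i\xi_i|\le C\max|u_i|$.

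It follows that the $l$-th Fourier coefficients of the vectors $m_S$ and $m$ are bounded by $C$, and differ by at most
$$C\big(\sqrt\zeta+\min(1,|l|/M)\big)+o(1).$$
Now use $\|m\|_K^2=\sum_l\hat K(l)|\hat m(l)|^2$ and $\sum_l\hat K(l)=K_0$. Choosing $M$ large and then $\alpha_0$ small proves (15).

For $S$ as in the theorem, (i) and (15) give
$$H(S)/N\ge\mathcal E(n_0^*)+\lambda(d/2-\gamma)^2-\gamma .$$
For $S_y^*$, (13) and (15) give $H(S_y^*)/N\le\mathcal E(n_0^*)+C\gamma^{3/4}$. A sufficiently small $\gamma$ completes the proof. ∎

## 4 Discussion

**Examples.** If only the three leading eigenvectors described in [1] are present, then $K=1+2\mu_1\cos2\pi x$ with $0<\mu_1\le1/2$, and
$$a_c=\frac{1-2\mu_1}{1+2\mu_1}.$$
For the sparsity $a=0.2$ used in [1], the threshold for this kernel is $\mu_1=1/3$. For a fixed kernel, Theorem 1 also bounds the width of a bump from below: it must span a distance $L$ with $K(L)\le aK(0)$.

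**Lifetime.** Start Glauber dynamics at $S_y^*$. By reversibility, the probability of reaching the shell in Theorem 2(ii) within $t$ steps is at most $t\,2^Ne^{-\beta\lambda d^2N/8}$. At low temperature the bump therefore keeps its shape for an exponentially long time, although it may drift.

**The unbiased code.** If $K>0$, then $a_c>0$, and in regime (1) the code with $a=0$ has no stable one-pattern SAS. Equations with one condensed pattern cannot detect the instability. For a narrow Gaussian without a constant background, $a_c$ is very small, so the result does not contradict the bumps seen at $a=0$ in the finite zero-temperature simulations of [2].

The restriction to one pattern is essential. By Theorem 2 with $\kappa=2$, an unbiased code supports a bump of the conjunction $\eta^1\eta^2$ whenever $K(L)<K(0)/3$.

**Ground states.** Halving the activity need not produce localization in the ground state. Take $a=0$, $\alpha=0$ and zero temperature. Each $v\cdot\xi$ is then symmetric, so the Cauchy–Schwarz inequality gives $|m(x)|^2\le\langle n(x,\cdot)\rangle/2$ for the overlap vector. Hence
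$$-2E(n)=\int|m|^2-\frac12\iint K(x-y)|m(x)-m(y)|^2\le\frac{\rho(n)}2 .$$
At $\rho=1/4$, the uniform profile $\eta^1\eta^2$ attains equality. Every ground-state profile at this activity therefore has constant overlaps.

**Limits of the result.** We do not settle the borderline case $a=a_c$. Theorem 1 is not proved for $p$ proportional to $N$. It concerns the macroscopic free energy, and does not exclude configurations that are merely stable under single spin flips.

## 5 Conclusion

For the kernels of Section 2.1 and in regime (1), stable spatially asymmetric retrieval of one pattern requires $a\ge\min K/\max K$. No choice of load, temperature or control of the total activity lowers this bound. Above it, a half-ring bump is stable at zero load and temperature, and a quadratic control protects it by an extensive barrier at small positive load. The sparsity of the code and the contrast of the connectivity thus enter the minimal conditions sought in [1] through one sharp inequality.
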